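# A Characterization of Dynamic Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the next observation of a stochastic dynamical system with hidden state can be predicted almost as well as by the Bayes predictor, at every time after a finite burn-in and from every initial state. Hazan, Shalev-Shwartz and Srebro (2025) call this *dynamic learnability* and ask which systems have it. We answer the question for every class of hidden dynamics observed through an arbitrary unknown readout. For any nondegenerate loss, such a class is dynamically learnable if and only if it admits sublinear regret. For log loss with token-valued or Gaussian observations, this holds if and only if the number of initial states that $n$ observations can tell apart is subexponential in $n$. One learner then succeeds on all learnable classes. No stationarity, mixing or observability is assumed. In contrast, when the readout is restricted, the union of two learnable systems can fail to be learnable.

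## 1. Introduction

A stochastic dynamical system with hidden state consists of a Markov chain $X_0,X_1,\dots$ and a readout that turns each state $X_t$ into a possibly noisy observation $Y_t$. Hidden Markov models, state-space models under a fixed controller, and recurrent language models all have this form. An observer sees only $Y_1,\dots,Y_t$ and wants to predict $Y_{t+1}$.

Most guarantees for this problem either average the error over time or assume stationarity. Hazan et al. (2025) proposed a stricter standard. A class of systems is *dynamically learnable* if some learner comes within $\varepsilon$ of the Bayes predictor at every time $t\ge T(\varepsilon)$, for every system in the class and every initial state. They illustrate the definition on symmetric linear systems. The basic question of their research program is when such learning is possible, and they ask for an answer in terms of the underlying dynamics.

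We consider classes specified by their hidden dynamics alone. The learner knows that the transition kernel lies in a class $\mathcal K$, while the readout is arbitrary and unknown. We place no restriction on $\mathcal K$. Our contributions are as follows.

(i) We define a combinatorial parameter, the *Clock dimension*. When it is finite, the limiting excess risk at a single time is at most the Clock dimension times the limiting regret per round. This holds for general observation spaces and losses. Both the factor and the quadratic burn-in of our conversion are necessary.

(ii) We show that a class of dynamics is dynamically learnable if and only if it admits sublinear regret. For log loss with tokens or noisy signals, this is equivalent to having zero *entropy*. The entropy is computed one system at a time, so the size of the class plays no role.

(iii) We evaluate the criterion in several cases. For example, $X_{t+1}=AX_t+W_{t+1}$ with Gaussian noise is learnable exactly when $A$ has finitely many distinct powers and at most two nonzero eigenvalues. In particular, a Gaussian random walk is learnable in the plane but not in three dimensions.

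(iv) We exhibit two systems, each learnable alone, whose union is not learnable. Hence no criterion preserved by finite unions can cover all classes with restricted readouts.

The identity between regret and entropy uses standard tools from source and channel coding. The main difficulty is passing from an average over time to each individual time. Known conversions use stationarity to move the prediction time. We prove a dichotomy instead. Either the dynamics can keep exact time for arbitrarily long, and then a suitable readout forces linear regret, or they blur time enough to do the averaging themselves.

### 1.1 Related Works

Time-averaged guarantees are known for linear systems (Hazan et al., 2017) and for some nonlinear systems (Dogariu et al., 2025). Sharan et al. (2018) and Park and Tu (2026) bound the time-averaged cost of predicting from a short window by the information carried by the hidden state. McGoff and Nobel (2020) use zero entropy to analyze the fitting of deterministic dynamical models. Raman et al. (2024) characterize cumulative mistakes for fully observed deterministic systems. Our lower bounds use their device of attaching free bits to the positions of a counter.

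The closest results are those of Han et al. (2023, 2024), who bound the risk at a single time by the redundancy per round for stationary Markov chains, with an additional memory term for general stationary processes. They average over window lengths, following Yang and Barron (1999), and Han et al. (2023) point out that the argument depends on stationarity. We use the same averaging with a different analysis. The splitting step in that analysis comes from the proof of the zero-two law (Ornstein and Sucheston, 1970; Derriennic, 1976).

Our block mixtures follow classical universal coding (Davisson, 1973; Kieffer, 1978). The role of the range of a walk in our linear example is familiar from random walks in random scenery (den Hollander and Steif, 2006). To our knowledge, no structural necessary and sufficient condition for dynamic learnability was known.

## 2. Preliminaries

### 2.1 Dynamical Systems with Hidden State

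All spaces are standard Borel, all maps are measurable, and logarithms are natural. An *observation model* consists of a space $\mathcal Y$, a family $\mathcal E$ of *emission laws* on $\mathcal Y$, a set of actions, and a loss $\lambda(a,y)$. For a mixture $e$ of emission laws, put
$$\Delta(a,e)=\mathbb E_{Y\sim e}\lambda(a,Y)-\inf_{a'}\mathbb E_{Y\sim e}\lambda(a',Y).$$
We assume that the infimum is finite, that $\Delta$ is measurable, and that $\sup_e\Delta(a,e)<\infty$ for some action $a$. The function $\Delta(a,\cdot)$ is nonnegative and convex.

We call the following two models *standard*. Both use log loss, so actions are probability laws and $\Delta(a,e)=\mathrm{KL}(e\|a)$.

- **Tokens:** $\mathcal Y=\{1,\dots,\ell\}$ with $\ell\ge2$, and $\mathcal E$ contains all laws.
- **Signals:** $\mathcal Y=\mathbb R^\ell$ and $\mathcal E=\{\mathcal N(v,I):v\in[-D,D]^\ell\}$ for some $D>0$.

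A *system* $S=(P,E)$ consists of a Markov kernel $P$ on a state space $\mathcal X$ and a *readout* $E:\mathcal X\to\mathcal E$. From $X_0=x$ it generates $X_t\sim P(X_{t-1},\cdot)$ and $Y_t\sim E(X_t)$ for $t\ge1$. This is the usual model $x_{t+1}=f(x_t,w_t)$, $y_t=h(x_t,v_t)$ written with kernels. Every state is admissible as an initial state. We write $P^s\varphi(x)=\mathbb E_x\varphi(X_s)$, and $\mu P^s$ for the law of $X_s$ when $X_0\sim\mu$.

For a class $\mathcal K$ of kernels, possibly on different state spaces, $\mathcal C(\mathcal K)$ denotes the class of all systems with kernel in $\mathcal K$.

### 2.2 Dynamic Learnability

A learner $\mathcal A$ maps $Y_{1:t}$ to a possibly random action. Its excess risk over the Bayes predictor, which knows both $S$ and $x$, is
$$R_t^{\mathcal A}(S,x)=\mathbb E_x\,\Delta\big(\mathcal A(Y_{1:t}),\ \mathbb P_x(Y_{t+1}\in\cdot\mid Y_{1:t})\big).$$
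For a class $\mathcal C$ of systems, the minimax risk and the minimax regret are
$$r_t(\mathcal C)=\inf_{\mathcal A}\sup_{S\in\mathcal C,\,x}R_t^{\mathcal A}(S,x),\qquad \mathrm{Reg}_n(\mathcal C)=\inf_{\mathcal A}\sup_{S\in\mathcal C,\,x}\ \sum_{t=0}^{n-1}R_t^{\mathcal A}(S,x).$$

**Definition 1 (Dynamic learnability; Hazan et al., 2025).** A learner *learns* $\mathcal C$ if for every $\varepsilon>0$ there is a finite $T(\varepsilon)$ such that $R_t^{\mathcal A}(S,x)\le\varepsilon$ for all $S\in\mathcal C$, all $x$, and all $t\ge T(\varepsilon)$. The class is *dynamically learnable* if some learner learns it.

**Lemma 2 (Restarting).** If a learner at time $t$ applies $\mathcal A$ to the last $u\le t$ observations, then its excess risk is at most $\big(P^{t-u}R_u^{\mathcal A}(S,\cdot)\big)(x)$.

*Proof.* Condition on $X_{t-u}$ as well as on $Y_{1:t}$. By convexity of $\Delta(a,\cdot)$, this can only increase the expected gap. By the Markov property, the resulting conditional law of $Y_{t+1}$ is the predictive law of the system started at $X_{t-u}$, given the last $u$ observations. ∎

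Thus $r_t$ is nonincreasing and $\mathrm{Reg}_n$ is subadditive, so the limits
$$r_\infty(\mathcal C)=\lim_t r_t(\mathcal C),\qquad \rho(\mathcal C)=\lim_n \mathrm{Reg}_n(\mathcal C)/n$$
exist. Dynamic learnability means $r_\infty=0$. Since $\mathrm{Reg}_n\le\sum_{t<n}r_t$, we always have $\rho\le r_\infty$.

We will need to exclude models in which there is nothing to learn. A model is *nondegenerate* if there are $e_0,e_1\in\mathcal E$ and $\gamma\in(0,1)$ such that, for every action $a$ and all $\alpha,\beta\in[0,\gamma]$,
$$\Delta\big(a,(1-\alpha)e_0+\alpha e_1\big)+\Delta\big(a,\beta e_0+(1-\beta)e_1\big)\ge\gamma. \tag{1}$$
By Pinsker's inequality, this holds for log loss whenever $\mathcal E$ has two elements. It holds for squared loss whenever two emission laws have different means, and for 0-1 loss on tokens.

### 2.3 Complexity Measures

Our first quantity counts the initial states that can be told apart.

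**Definition 3 (Entropy).** Let $N_n(S)$ be the largest number of pairwise disjoint subsets of $\mathcal Y^n$, each of which contains $Y_{1:n}$ with probability at least $1/2$ from some initial state. The *entropy* of $\mathcal C$ is
$$h(\mathcal C)=\lim_{n\to\infty}\frac1n\log\ \sup_{S\in\mathcal C}N_n(S).$$

Theorem 5 shows that the limit exists in the standard models. If a system emits tokens deterministically, then $N_n$ counts its output words, and $h$ is the topological entropy of its output sequences.

### 2.4 Combinatorial Dimensions

Our second quantity measures how long the hidden state can keep exact time.

**Definition 4 (Clock dimension).** A *clock of length $m$* for $P$ is a state $x$ together with pairwise disjoint sets $U_1,\dots,U_m\subseteq\mathcal X$ such that
$$\mathbb P_x(X_1\in U_1,\dots,X_m\in U_m)\ge 1/2.$$
The *Clock dimension* $\mathrm{Cd}(\mathcal C)$ is the supremum of the lengths of clocks for the kernels in $\mathcal C$.

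A chain with $k$ states has Clock dimension at most $k$, and the counter $x\mapsto x+1$ has infinite Clock dimension. Finiteness does not require recurrence. A counter that advances with probability $1/2$ and otherwise stays put has Clock dimension $2$.

## 3. Warmup: Learnability on Average

We first determine the regret per round of an arbitrary class.

**Theorem 5 (Regret equals entropy).** In a standard model, every class $\mathcal C$ satisfies
$$\rho(\mathcal C)=h(\mathcal C)=\lim_{n\to\infty}\frac1n\sup_{S\in\mathcal C}\mathrm{Reg}_n(\{S\}).$$
Moreover, there is a learner $Q$, depending only on the model, whose worst-case regret on every class $\mathcal C$ is $n\,h(\mathcal C)+o(n)$.

The last expression in the display is the regret per round of a learner who is told the system but not its initial state. Identifying the system therefore costs nothing to first order. The reason is that the informed learner does almost as well by restarting every $b$ rounds, and the strategies of this form can be approximated by a finite set. A coding argument then identifies the informed learner's regret with the entropy. The proof is in Appendix A.

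## 4. Learnability at Every Time

### 4.1 From Regret to Risk

Given a learner $\mathcal A$, let $\bar{\mathcal A}_n$ draw $u$ uniformly from $\{0,\dots,n-1\}$ and apply $\mathcal A$ to the last $u$ observations. If the loss is convex in the action, the $n$ predictions may be averaged instead.

**Theorem 6 (Risk at every time).** In any observation model, let $\mathrm{Cd}(\mathcal C)=d<\infty$. Suppose that $\sum_{u<n}R_u^{\mathcal A}(S,x)\le G$ for all $S\in\mathcal C$ and all $x$. Then for every integer $k\ge1$ and every $t\ge3(d+1)^4k^4n^2$,
$$\sup_{S\in\mathcal C,\,x}R_t^{\bar{\mathcal A}_n}(S,x)\le\Big(1+\frac4k\Big)\frac{dG}{n}.$$
Consequently,
$$\rho(\mathcal C)\le r_\infty(\mathcal C)\le\mathrm{Cd}(\mathcal C)\,\rho(\mathcal C).$$

We sketch the idea here and give the proof in Appendix B. If there is no clock of length $d+1$, then from any initial law, two of the next $d+1$ state distributions overlap. On the overlap, the chain behaves as if a fair coin had decided whether to take $p$ extra steps, for some $p\le d$. These coins accumulate. Eventually the state at a fixed time looks like the state at a random time along a long progression with step $p$. Such a progression contains a $1/p$ fraction of the rounds, so its average risk is at most about $p$ times the overall average.

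The next result, proved in Appendix C, shows that the factor $d$ and the quadratic dependence on $n$ are both needed.

**Theorem 7 (Tightness).** The following hold in the token model with $\ell=5$.

(i) For every $p\ge1$, there is a class with $p\le\mathrm{Cd}<3p$ and $r_\infty\ge\mathrm{Cd}\cdot\rho/12>0$.

(ii) For every $w\ge1$, there is a class with $\mathrm{Cd}\le2$ and $\mathrm{Reg}_n\le w\log4+\log(2n+2)$ for all $n$, but $r_t\ge\frac38\log2$ for all $t\le w^2$.

### 4.2 The Characterization

When the readout is arbitrary, long clocks force linear regret. The hypothesis of Theorem 6 can then be dropped. In a standard model, let $\mathcal A^\star$ be the learner that uses $\bar Q_n$ with $n=\lfloor t^{1/3}\rfloor$ at time $t\ge1$.

**Theorem 8 (Characterization of dynamic learnability).** Let $\mathcal K$ be any class of kernels and let $\mathcal C=\mathcal C(\mathcal K)$. In every nondegenerate model, the following are equivalent.

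(a) $\mathcal C$ is dynamically learnable.

(b) $\mathrm{Reg}_n(\mathcal C)=o(n)$.

In a standard model, they are also equivalent to each of the following.

(c) $h(\mathcal C)=0$.

(d) The members of $\mathcal C$ are individually learnable with a common burn-in, that is, $\sup_{S\in\mathcal C}r_t(\{S\})\to0$.

(e) $\mathcal A^\star$ learns $\mathcal C$.

The same equivalences hold for every class of systems with finite Clock dimension.

The proof is in Appendix D. There we also show that for tokens, (c) characterizes learnability under the squared loss on one-hot vectors. For signals, (c) is sufficient under the squared loss.

### 4.3 Examples

**Theorem 9 (Examples).** The following hold in each standard model.

(i) If $\mathcal K$ consists of deterministic maps, then $\mathcal C(\mathcal K)$ is dynamically learnable if and only if their forward orbits have uniformly bounded size.

(ii) Suppose there is a $\kappa<\infty$ such that each $P\in\mathcal K$ satisfies $P(x,\cdot)\le\kappa\,\nu_P$ for all $x$, for some probability measure $\nu_P$. Then $\mathcal C(\mathcal K)$ is dynamically learnable.

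(iii) Let $P_A$ be the kernel of $X_{t+1}=AX_t+W_{t+1}$ on $\mathbb R^m$, with standard Gaussian noise. Then $\mathcal C(\{P_A\})$ is dynamically learnable if and only if $A$ has finitely many distinct powers and at most two nonzero eigenvalues, counted with algebraic multiplicity.

The proof is in Appendix E. Part (ii) covers all hidden Markov models with a bounded number of states. It also covers all systems $X_{t+1}=f(X_t)+W_{t+1}$ on $\mathbb R^m$ with $f$ measurable and uniformly bounded, if the noise has a fixed bounded density of compact support. These systems may be periodic or reducible.

In part (iii), the choice $A=I$ gives a random walk, which is learnable exactly when $m\le2$. The planar walk is learnable although it has no stationary distribution. A stable matrix that is not nilpotent fails the criterion because a very distant initial state acts as a clock. With bounded noise of bounded density, a stable system can be restricted to a bounded invariant set, where part (ii) applies.

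### 4.4 Restricted Readouts

Zero entropy is necessary for every class, by Theorem 5 and the inequality $\rho\le r_\infty$. If the readout is restricted and there are long clocks, it need not be sufficient.

**Theorem 10 (Learnability is not preserved by unions).** There are systems $S_-$ and $S_+$ with binary tokens and the same kernel such that $\{S_-\}$ and $\{S_+\}$ are dynamically learnable, but $r_t(\{S_-,S_+\})\ge\log2$ for every $t$.

The proof is in Appendix F. Finiteness of the VC or Littlestone dimension is preserved by finite unions. So is the existence of a uniform bound on a mixing, stability or observability parameter of the members. No condition with this closure property can characterize dynamic learnability for all classes.

## 5. Discussion and Future Directions

We characterized dynamic learnability for all classes specified by their hidden dynamics, and for all classes of finite Clock dimension. Our results do not decide zero-entropy classes that combine long clocks with restricted readouts, such as Lipschitz systems with Lipschitz readouts. They also take the admissible initial states to form an invariant set. It would be interesting to know whether the learnability of $\mathcal C(\mathcal K)$ can depend on the alphabet size. Finally, $\mathcal A^\star$ is not designed to be computationally efficient, and we have not optimized the burn-in for particular classes.

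## Appendix A. Proof of Theorem 5

Write $\mathbb P_x^n$ for the law of $Y_{1:n}$, and identify laws with their densities. Under log loss, randomization does not help, and a learner is the same thing as a joint law. By the chain rule,
$$\mathrm{Reg}_n(\mathcal C)=\inf_q\sup_{S,x}\mathrm{KL}(\mathbb P^n_x\|q).$$
Put $C_n=\sup_{S\in\mathcal C}\mathrm{Reg}_n(\{S\})$.

**Rounding.** For a probability vector $w$ with $j$ coordinates and an integer $J\ge1$, let $\hat w$ be the probability vector proportional to $\lfloor Jw\rfloor+1$. It takes finitely many values, and coordinatewise
$$\hat w\ge\frac{\max\{Jw,1\}}{J+j}. \tag{2}$$

Let $g\equiv1$ for tokens and $g(y)=1+\|y\|_1+\ell D$ for signals. The second moment of $g$ is bounded over $\mathcal E$. Let $\bar g$ be the supremum of its mean. For every $\eta>0$ there is a map $e\mapsto\bar e$ from $\mathcal E$ to a finite subset of $\mathcal E$ with
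$$e\le\exp(\eta g)\,\bar e. \tag{3}$$
For tokens, use (2). For signals, round each coordinate of the mean to within $\eta$. By rounding mixture weights as well, we see that every *mixture* $e$ of emission laws also satisfies (3), with $\bar e$ in a finite set of mixtures.

**Capacity.** We use the following theorem of Kemperman (1974). Given laws $(p_x)$ on a common space, let $C$ be the supremum of $I(X;Y)$ over finitely supported laws $\mu$ of $X$, where $Y\sim p_X$. If $C<\infty$, then some law $q^*$ has $\mathrm{KL}(p_x\|q^*)\le C$ for all $x$.

For the mixture $p_\mu$ and any $q$, we have
$$\sum_x\mu(x)\mathrm{KL}(p_x\|q)=I(X;Y)+\mathrm{KL}(p_\mu\|q).$$
Hence $C=\min_q\sup_x\mathrm{KL}(p_x\|q)$, and $q^*$ is a total variation limit of mixtures $p_\mu$. For $p_x=\mathbb P_x^n$, finiteness follows from (3), and $C=\mathrm{Reg}_n(\{S\})$.

**Lemma 11.** Let $c=\bar g+\log2$. For each $b$ there are a finite set $\mathcal Q_b$ of laws on $\mathcal Y^b$ and a constant $V_b$, depending only on the model and $b$, with the following property. For each $S\in\mathcal C$ there is a $q_S\in\mathcal Q_b$ such that, for all $x$ and $n=rb$, the log-likelihood ratio $\Lambda_x=\log(\mathbb P^n_x/q_S^{\otimes r})(Y_{1:n})$ satisfies
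$$\mathbb E_x\Lambda_x\le r(C_b+c),\qquad \mathbb E_x\big(\Lambda_x-r(C_b+c)\big)_+\le\sqrt{rV_b}.$$

*Proof.* Apply (3) with $\eta=1/b$, and let $\pi_1,\dots,\pi_J$ be all $b$-fold products of rounded emission laws. Put $F(y)=\exp\big(\frac1b\sum_{i\le b}g(y_i)\big)$. Every mixture of the laws $\mathbb P^b_z$ is at most $F\sum_jw_j\pi_j$ for some probability vector $w$. By compactness of the simplex, the same holds for the law $q^*$ associated with $(\mathbb P^b_z)_z$.

Round its weights by (2) with this $J$, and set $q_S=\sum_j\hat w_j\pi_j$. There are finitely many possible results, and they form $\mathcal Q_b$. We have $q^*\le2Fq_S$, so
$$\mathrm{KL}(\mathbb P^b_z\|q_S)\le C_b+c\qquad\text{for every }z.$$
Also, every mixture of the laws $\mathbb P_z^b$ is at most $2JFq_S$.

Write $\Lambda_x=\sum_{i\le r}\xi_i$, where $\xi_i$ is the log-likelihood ratio of block $i$ given the earlier blocks. The conditional law of a block is a mixture of the laws $\mathbb P^b_z$. By convexity, the conditional mean of $\xi_i$ is at most $C_b+c$. Moreover, $\xi_i\le\log(2JF)$, and the conditional probability that $\xi_i<-v$ is at most $\exp(-v)$. Its conditional second moment is therefore bounded by a constant $V_b$. Subtracting the conditional means leaves a martingale of variance at most $rV_b$, and both claims follow. ∎

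**The learner.** Define
$$Q=\sum_{b\ge1}\frac{2^{-b}}{|\mathcal Q_b|}\sum_{q\in\mathcal Q_b}q^{\otimes\infty}.$$
By Lemma 11, for all $n$ and $b$,
$$C_n\le\mathrm{Reg}_n(\mathcal C)\le\sup_{S,x}\mathrm{KL}(\mathbb P_x^n\|Q)\le\lceil n/b\rceil(C_b+c)+b+\log|\mathcal Q_b|.$$
Divide by $n$ and let $n\to\infty$. Then let $b\to\infty$ along a subsequence attaining $\liminf_bC_b/b$. This shows that $C_n/n\to\rho$ and that $Q$ has regret $n\rho+o(n)$.

It remains to prove $h=\rho$. Fix $\varepsilon>0$, and choose $b$ with $(C_b+c)/b\le\rho+\varepsilon$. Since $N_n$ is nondecreasing, it suffices to consider large $n=rb$.

**Upper bound on the entropy.** By Lemma 11, for large $n$ we have $\mathbb P_x(\Lambda_x>n(\rho+2\varepsilon))\le1/4$, uniformly in $S$ and $x$. A set with probability at least $1/2$ under some $\mathbb P^n_x$ thus has probability at least $\frac14\exp(-n(\rho+2\varepsilon))$ under $q_S^{\otimes r}$. Therefore $N_n(S)\le4\exp(n(\rho+2\varepsilon))$.

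**Lower bound on the entropy.** For large $n$, choose $S$ and a finitely supported law $\mu$ of $X_0$ with $I(X_0;Y_{1:n})\ge n(\rho-\varepsilon)$. Let
$$\iota(x,y)=\log\frac{\mathbb P^n_x(y)}{\mathbb P^n_\mu(y)}=\Lambda_x(y)+\log\frac{q_S^{\otimes r}(y)}{\mathbb P_\mu^n(y)}.$$
The positive part of the last term has mean at most $1$. So Lemma 11 gives $\mathbb E(\iota-n(\rho+\varepsilon))_+=o(n)$. Since $\mathbb E\iota\ge n(\rho-\varepsilon)$, we get $\mathbb E(n(\rho+\varepsilon)-\iota)_+\le3\varepsilon n$ for large $n$. With $\tau=n(\rho-11\varepsilon)$, Markov's inequality yields $\mathbb P(\iota>\tau)\ge3/4$.

We finish with the greedy construction of Feinstein (1954). Let $U$ be the union of the sets chosen so far. While some $x$ in the support of $\mu$ gives probability at least $1/2$ to $\{y:\iota(x,y)>\tau\}\setminus U$, add this set. Each chosen set has $\mathbb P^n_\mu$-probability at most $\exp(-\tau)$. If the process stops with $M$ sets, then
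$$\tfrac34\le\mathbb P(\iota>\tau)\le\tfrac12+M\exp(-\tau).$$
Hence $N_n(S)\ge\frac14\exp(\tau)$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix B. Proof of Theorem 6

**Lemma 12 (Smoothing in time).** Suppose that $P$ has no clock of length $m=d+1$. Let $\varphi:\mathcal X\to[0,G]$ satisfy $\sum_{s<L}P^s\varphi\le L\eta$ everywhere. Then for every integer $N\ge1$ and every $t\ge2m^4N$,
$$P^t\varphi\le\eta\Big(d+\frac L{\sqrt N}\Big)+\frac GN .$$

*Proof.* Put $\delta=1/m^2$ and $B_p=(I+P^p)/2$.

*Step 1: two laws overlap.* Let $\mu$ be a probability measure. For $1\le a<b\le m$, let $o_{ab}$ be the total mass of the measure $\min(\mu P^a,\mu P^b)$. We claim that some $o_{ab}\ge\delta$.

The Hahn decomposition gives sets $H_{ab}$ with $\mu P^a(H_{ab}^c)+\mu P^b(H_{ab})=o_{ab}$. The sets
$$U_a=\bigcap_{b>a}H_{ab}\ \cap\ \bigcap_{b<a}H_{ba}^c$$
are pairwise disjoint, and
$$\mathbb P_\mu(X_a\notin U_a\text{ for some }a)\le\sum_{a<b}o_{ab}.$$
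If every $o_{ab}<\delta$, the sum is less than $1/2$. Some initial state then gives a clock of length $m$, a contradiction.

*Step 2: splitting.* Take such $a<b$, and let $p=b-a\le d$. Choose a probability measure $\nu_0$ with $\delta\nu_0\le\min(\mu P^a,\mu P^b)$. Then
$$\mu P^b\ge\delta\nu_0\qquad\text{and}\qquad\mu P^b=\mu P^aP^p\ge\delta\nu_0P^p.$$
Average these two inequalities and apply $P^{m-b}$. We obtain probability measures $\nu,\mu'$ with
$$\mu P^m=\delta\,\nu B_p+(1-\delta)\mu'. \tag{4}$$

*Step 3: iteration.* The operators $B_p$ commute with $P$ and with each other. By induction on $r$, we can write $\mu P^{rm}$ as a finite mixture
$$\mu P^{rm}=\mathbb E\big[\nu B_{p_1}\cdots B_{p_K}\big],$$
where $\nu$ is a random probability measure, each $p_i\in\{1,\dots,d\}$, and $K\sim\mathrm{Bin}(r,\delta)$. For the induction step, move $P^m$ next to $\nu$ in each term and apply (4) to $\nu$.

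Take $r=2m^3N$, so that $\mathbb EK=2mN$. Chebyshev's inequality gives $\mathbb P(K<mN)\le2/(mN)\le1/N$. When $K\ge mN$, some value $p$ occurs at least $N$ times. Therefore
$$\mu P^{rm}\varphi\le\frac GN+\max_{p\le d}\ \sup_zB_p^N\varphi(z). \tag{5}$$

*Step 4: averaging along a progression.* We have $B_p^N\varphi=\sum_j\beta_jP^{pj}\varphi$, where $\beta_j=2^{-N}\binom Nj$. These weights are unimodal, and $\beta^*=\max_j\beta_j\le N^{-1/2}$.

Applying powers of $P$ to the hypothesis shows that $P^s\varphi$ sums to at most $L\eta$ over any $L$ consecutive values of $s$. If $J$ is an interval of nonnegative integers, then $\{pj:j\in J\}$ is covered by at most $p|J|/L+1$ such windows. Since $\varphi\ge0$,
$$\sum_{j\in J}P^{pj}\varphi\le\eta(p|J|+L).$$
Integrating over the intervals $J_v=\{j:\beta_j>v\}$ gives
$$B_p^N\varphi\le\int_0^{\beta^*}\eta\,(p|J_v|+L)\,dv=\eta(p+L\beta^*).$$
Substitute this into (5), with $\mu=P^{t-rm}(x,\cdot)$. ∎

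*Proof of Theorem 6.* Fix $S\in\mathcal C$, write $R_u=R_u^{\mathcal A}(S,\cdot)$, and set
$$\varphi=\frac1n\sum_{u<n}P^{\,n-1-u}R_u.$$
The functions $R_u$ are nonnegative and sum to at most $G$, so $0\le\varphi\le G$. By Lemma 2, the excess risk of $\bar{\mathcal A}_n$ at time $t\ge n-1$ is at most $P^{t-n+1}\varphi$. For $L=kn$, nonnegativity also gives
$$\sum_{s<L}P^s\varphi\le\frac1n\sum_{j<L+n}P^j\sum_{u<n}R_u\le L\Big(1+\frac1k\Big)\frac Gn.$$
Apply Lemma 12 with $N=k^4n^2$. The assumption on $t$ ensures that $t-n+1\ge2(d+1)^4N$. The excess risk is thus at most
$$\frac Gn\Big[\Big(1+\frac1k\Big)\Big(d+\frac1k\Big)+\frac1k\Big]\le\Big(1+\frac4k\Big)\frac{dG}n.$$
Letting $k\to\infty$ and $G\downarrow\mathrm{Reg}_n$ gives $r_\infty\le d\,\mathrm{Reg}_n/n$ for every $n$. Hence $r_\infty\le d\rho$. ∎

## Appendix C. Proof of Theorem 7

The states are pairs $(i,j)$ with $i\ge0$ and $j\in\mathbb Z_p$. At each step, $j$ increases by one modulo $p$. When $j$ arrives at $0$, the index $i$ increases by one with probability $1/2$. Given a bit sequence $\sigma$, the state $(i,0)$ emits $(i\bmod2,\sigma_i)$, and all other states emit a blank. The initial state and the observations determine the hidden path.

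We use the standard fact that, for a fixed initial state and any prior on $\sigma$, the minimax risk under log loss is at least $I(\sigma;Y_{t+1}\mid Y_{1:t})$.

One lap gives a clock of length $p$. Among the times $p+1,\dots,3p$, there are two times $s$ at which $j=0$. At each of them, independently, $X_s=X_{s-p}$ with probability $1/2$. So $X_1,\dots,X_{3p}$ are distinct with probability at most $1/4$, and $p\le\mathrm{Cd}<3p$.

*Proof of (i).* Allow all sequences $\sigma$. There are at most $p\,4^{\lceil n/p\rceil}$ output words of length $n$, so $\rho=h\le(2\log2)/p$.

Given $t$, choose the initial phase so that $j=0$ at time $t+1$, and give $\sigma$ independent fair bits. With probability $1/2$, the observation $Y_{t+1}$ reveals a new bit. Hence $r_t\ge\frac12\log2\ge\mathrm{Cd}\cdot\rho/12$. Theorem 6 then implies $\rho>0$. ∎

*Proof of (ii).* Take $p=1$, and allow the sequences $\sigma$ that vanish outside some interval of $2w$ indices. The law of $Y_{1:n}$ from index $i$ depends only on the parity of $i$ and on $\sigma_i,\dots,\sigma_{i+n}$. There are at most $2(n+1)4^w$ such laws, and their uniform mixture achieves the stated regret.

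Given $t\le w^2$, start at $0$ and put independent fair bits on the indices $\{i+1:i\ge0,\ |i-t/2|<w\}$. The index at time $t$ is $\mathrm{Bin}(t,1/2)$. By Chebyshev's inequality, it is at distance less than $w$ from $t/2$ with probability at least $3/4$. So $Y_{t+1}$ reveals a new fair bit with probability at least $3/8$. ∎

## Appendix D. Proof of Theorem 8

**Lemma 13.** In a nondegenerate model, if $\mathrm{Cd}(\mathcal C(\mathcal K))=\infty$, then $\mathrm{Reg}_n(\mathcal C(\mathcal K))\ge\gamma n/4$ for every $n$.

*Proof.* Put $\delta=\gamma/8$, and choose $r$ with $2^{-1/r}\ge1-\delta$. Split a clock of length $rn$ into $r$ blocks. For some block, the probability of success given success on the earlier blocks is at least $2^{-1/r}$. By the Markov property, there are a state $x$ and disjoint sets $U_1,\dots,U_n$ with
$$\mathbb P_x(X_s\in U_s\text{ for all }s\le n)\ge1-\delta.$$
For $\sigma\in\{0,1\}^n$, let the readout $E_\sigma$ equal $e_{\sigma_s}$ on $U_s$ and $e_0$ elsewhere.

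Fix a learner, a time $t<n$, and strings $\sigma,\sigma'$ that differ only in coordinate $t+1$. Under both readouts, the law of $Y_{1:t}$ dominates the measure $\pi=(1-\delta)\bigotimes_{s\le t}e_{\sigma_s}$.

Under $E_\sigma$, the predictive law has the form $(1-\alpha)e_{\sigma_{t+1}}+\alpha e_{1-\sigma_{t+1}}$, where $\alpha=\alpha(Y_{1:t})$ has mean at most $\delta$. Thus $\pi(\alpha>\gamma)\le\delta/\gamma$. The same holds for the corresponding function $\alpha'$ under $E_{\sigma'}$. By (1), the two excess risks at time $t$ sum to at least
$$\gamma\,\pi(\alpha\le\gamma,\ \alpha'\le\gamma)\ge\gamma(1-\delta-2\delta/\gamma)\ge\gamma/2.$$
Average over $\sigma$ and sum over $t$. ∎

*Proof of Theorem 8.* Statement (a) implies (b) because $\rho\le r_\infty$. If (b) holds, then the Clock dimension $d$ is finite by Lemma 13, and Theorem 6 gives (a).

Now take a standard model. Theorem 5 shows that (b) and (c) are equivalent. Clearly (e) implies (a), and (a) implies (d). If (d) holds, then
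$$\sup_S\mathrm{Reg}_n(\{S\})\le\sum_{t<n}\sup_Sr_t(\{S\})=o(n),$$
so Theorem 5 gives (c).

Finally, suppose (c) holds. Then $d<\infty$, and $Q$ has worst-case regret $G_n=o(n)$. For large $t$, the choice $n=\lfloor t^{1/3}\rfloor$ satisfies $t\ge3(d+1)^4n^2$. By Theorem 6 with $k=1$, the excess risk of $\mathcal A^\star$ is at most $5dG_n/n\to0$. This is (e).

Closure under readouts was used only to prove $d<\infty$, which gives the last claim of the theorem. ∎

**Squared loss.** For tokens, the squared-loss gap of a prediction $q$ against a law $e$ is $\|e-q\|_2^2$. By Pinsker's inequality, it is at most $2\,\mathrm{KL}(e\|q)$. Conversely, let $q'$ be the mixture of $q$ with the uniform law, which gets weight $\alpha$. Then
$$\mathrm{KL}(e\|q')\le\sum_y\frac{(e(y)-q'(y))^2}{q'(y)}\le\frac{2\ell}\alpha\big(\|e-q\|_2^2+\alpha^2\big). \tag{6}$$
Letting $\alpha$ tend to zero slowly with $t$ shows that the two losses have the same learnable classes.

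For signals, the predictions of $\mathcal A^\star$ and the true predictive laws are mixtures of emission laws, so their second moments are bounded. By Cauchy–Schwarz, the squared distance between their means is at most a constant times their total variation distance. The mean of $\mathcal A^\star$ therefore learns under squared loss whenever (c) holds.

## Appendix E. Proof of Theorem 9

*Proof of (i).* If the orbits have unbounded size, singletons along an orbit give arbitrarily long clocks, and Lemma 13 applies.

Suppose instead that all orbits have at most $j$ points. Round the readout by (3) to one of $K$ laws. The rounded observation process is determined by a preperiod, a period, and at most $j$ emission laws. Mixing over these choices gives $\mathrm{Reg}_n\le\eta\bar gn+\log(j^2K^j)$. Since $\eta$ is arbitrary, $\rho=0$, and Theorem 8 applies. ∎

*Proof of (ii).* Let $q$ be the law of $Y_{1:n}$ when $X_1\sim\nu_P$. Then $\mathbb P^n_x\le\kappa q$ for every $x$. Hence $N_n(S)\le2\kappa$ and $h=0$. ∎

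*Proof of (iii).* Suppose first that $A$ has infinitely many distinct powers. Then all its powers are distinct. Choose $x$ outside the countably many proper subspaces $\ker(A^a-A^b)$, $a\ne b$. The points $A^sx$ are distinct. Starting from a large multiple of $x$, disjoint balls around the first points of the noiseless orbit give a clock of any prescribed length. By Lemma 13, the class is not learnable.

From now on, $A$ has finitely many distinct powers. Then some $\Pi=A^p$ with $p\ge1$ satisfies $\Pi^2=\Pi$, and its rank is the number of nonzero eigenvalues of $A$. Write
$$X_s=A^sx+Z_s,\qquad Z_s=\sum_{u=1}^sA^{s-u}W_u.$$
Along each residue class modulo $p$, the process $\Pi Z_s$ is a centered Gaussian random walk whose increments are nondegenerate on the range of $\Pi$. Since $(I-\Pi)A^j=0$ for $j\ge p$, the second moment of $(I-\Pi)Z_s$ is bounded in $s$.

**Rank at most two.** Tile $\mathbb R^m$ by cubes of side $\delta\le1$, and let $c_s$ be the cube containing $Z_s$. We first show that the expected number of distinct cubes among $c_1,\dots,c_n$ is $o(n)$.

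Call $s$ *good* if $\|(I-\Pi)Z_s\|\le H$ and at least $M$ earlier times $s'$ satisfy $\|\Pi Z_{s'}-\Pi Z_s\|\le1$. A centered Gaussian walk in dimension at most two returns to the unit ball infinitely often almost surely (Chung and Fuchs, 1951). Apply this to the walk run backward from $s$, and apply Markov's inequality to $\|(I-\Pi)Z_s\|^2$. The expected number of times $s\le n$ that are not good is then $O(n/H^2)+o(n)$.

Take a maximal set of good times $s\le n$ whose points $\Pi Z_s$ are pairwise more than $2$ apart. The unit balls around these points are disjoint, and each is visited at least $M$ times. So there are at most $n/M$ such points. Every good $Z_s$ lies within $H+2$ of one of them. Good times therefore account for $O_{\delta,H}(n/M)$ cubes. Letting $n$, then $M$, then $H$ tend to infinity proves the claim.

Now fix a readout $E$ and an initial state $x$. Define a modified law $\mathbb P'$ by drawing $c_{1:n}$ from its true law, drawing the points $Z_s$ independently and uniformly in their cubes, and applying the same readout to $A^sx+Z_s$.

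The true density of $Z_{1:n}$ is proportional to $\exp\big(-\frac12\sum_s\|z_s-Az_{s-1}\|^2\big)$. Moving the points within their cubes changes each $z_s-Az_{s-1}$ by $O(\delta)$. So the log-ratio of the true density to the modified one is at most $O(\delta)\sum_s(1+\|W_s\|)$. By data processing, the divergence from the true law of $(c_{1:n},Y_{1:n})$ to its modified law is $O(\delta n)$, with a constant depending only on $A$.

Under $\mathbb P'$, the observations are independent given $c_{1:n}$. The law of $Y_s$ is a mixture of emission laws that depends only on the pair $(A^s,c_s)$. Round these mixtures by (3) to a set of $K$ laws.

Let $q$ draw $c_{1:n}$ from its true law, assign to each pair an independent uniform choice among the $K$ laws, and generate the observations accordingly. This law depends on neither $E$ nor $x$. If $J_n$ is the number of distinct pairs, then
$$\log\frac{\mathbb P'}{q}(c_{1:n},Y_{1:n})\le\eta\sum_{s\le n}g(Y_s)+J_n\log K.$$
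Since $A$ has finitely many distinct powers, $\mathbb EJ_n=o(n)$. Take expectations under the true law, add the previous divergence bound, and marginalize out the cubes. This gives
$$\mathrm{Reg}_n\le O(\delta n)+\eta\bar gn+o(n).$$
As $\delta$ and $\eta$ are arbitrary, $\rho=0$. By Theorem 8, the class is learnable.

**Rank at least three.** Start at $x=0$. There is a linear map $\Gamma:\mathbb R^m\to\mathbb R^3$ such that $(\Gamma X_{pj})_{j\ge0}$ is a standard Gaussian walk. For an integer $\tau$ to be chosen, realize it as $\Gamma X_{pj}=\sqrt\tau\,B_{j/\tau}$, where $B$ is a standard Brownian motion in $\mathbb R^3$.

Fix $M$ distinct emission laws. Assign to each unit lattice cube $c$ an independent uniform choice $\theta(c)$ among them. A state $z$ emits from $\theta(c)$, where $c$ is the cube containing $\Gamma z/\sqrt\tau$. Let $n=r\tau p$ with $r\ge2$.

For $i\le r$, let $\Xi_i$ be the unit cube containing the whole path $B_{[i-1,i]}$ if there is one, and let $\Xi_i=\bot$ otherwise. The sequence $\Xi$ is independent of $\theta$, and its law does not depend on $\tau$ or $M$. We need two estimates, with absolute constants $a_1,a_2>0$.

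First, the Shannon entropy satisfies $H(\Xi)\le a_1r$. Indeed, $\Xi$ is determined by $r$ bits and by the increments of the index of the cube containing $B_i$. These increments lie in $\mathbb Z^3$ and have bounded second moments, hence bounded entropies.

Second, the number $J$ of distinct cubes in $\Xi$ satisfies $\mathbb EJ\ge a_2r$. Let $J_1$ count the indices with $\Xi_i\ne\bot$, and let $J_2$ count the ordered pairs with $\Xi_i=\Xi_j\ne\bot$. For $i\ge2$, with probability bounded below, $B_{i-1}$ is within $1/4$ of a cube center and the path then moves less than $1/4$ during $[i-1,i]$. So $\mathbb EJ_1=\Omega(r)$. For $i\neq j$ we have $\mathbb P(\|B_i-B_j\|\le\sqrt3)=O(|i-j|^{-3/2})$, so $\mathbb EJ_2=O(r)$. By Cauchy–Schwarz, $J_1^2\le JJ_2$, and therefore $\mathbb EJ\ge(\mathbb EJ_1)^2/\mathbb EJ_2=\Omega(r)$.

Choose $M$ with $a_2(\log M-1)\ge a_1+1$. By the law of large numbers and Fano's inequality, we can then choose $\tau$ so that a uniform choice among the $M$ laws has conditional entropy at most $1$ given $\tau$ independent samples from it.

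Conditionally on $\Xi$ and $\theta$, each cube $c$ appearing in $\Xi$ supplies $\tau$ independent samples from $\theta(c)$, at times determined by $\Xi$. Hence
$$\mathrm{Reg}_n\ge I(\theta;Y_{1:n})\ge I(\theta;Y_{1:n}\mid\Xi)-H(\Xi)\ge(\log M-1)\,\mathbb EJ-a_1r\ge r.$$
Thus $\rho\ge1/(\tau p)>0$, and the class is not learnable. ∎

## Appendix F. Proof of Theorem 10

Both systems have state space $\mathbb Z$, transition $x\mapsto x+1$, and observations in $\{-1,+1\}$. The mean of the observation at state $z$ is
$$v(z)=\begin{cases}i^{-1/2}&\text{if }z=-2^i\text{ for some }i\ge1,\\ \pm1&\text{if }z=0,\text{ in the system }S_\pm,\\ 0&\text{otherwise.}\end{cases}$$

**The union is not learnable.** From the initial state $-t-1$, the two systems give $Y_{1:t}$ the same law and give $Y_{t+1}$ opposite deterministic values. So $r_t(\{S_-,S_+\})\ge\log2$.

**Each system is learnable.** Fix one of the systems and $\varepsilon\in(0,1)$. The set $F=\{z:|v(z)|>\varepsilon\}$ is finite. Choose $i_0$ with $-2^{i_0}<\min F$. Then choose $i_1$ so that
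$$V=\sum_{i=i_0}^{i_1}\frac1i\ge\frac{16|F|}{\varepsilon}.$$
At time $t\ge2^{i_1}$, compute for each $z\in F$ the statistic
$$T_z=\sum_{i=i_0}^{i_1}i^{-1/2}\,Y_{t+1-z-2^i}.$$
All the indices lie between $1$ and $t$. Given the initial state, the observations are independent, so $\operatorname{Var}T_z\le V$.

If $X_{t+1}=z$, then $\mathbb ET_z=V$. Otherwise, let $w=X_{t+1}-z\ne0$. The term with index $i$ is emitted from the state $w-2^i$. Its mean is nonzero only if $w=2^i$ or $w=2^i-2^j$ for some $j$. Each of these equations holds for at most one $i$, so $|\mathbb ET_z|\le2\le V/4$.

By Chebyshev's inequality, the test $T_z>V/2$ decides whether $X_{t+1}=z$ with error probability at most $16/V$. All the tests are therefore correct with probability at least $1-\varepsilon$.

Predict the mean $v(z)$ if exactly one test $z$ accepts, and predict the mean $0$ otherwise. When all the tests are correct, the error is at most $\varepsilon$. The expected squared error is thus at most $\varepsilon^2+4\varepsilon$, for every initial state and every $t\ge2^{i_1}$. By (6), the system is dynamically learnable under log loss. ∎
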